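\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\grad}{\nabla}
\newcommand{\old}{\mathrm{old}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of Asymptotic Unbiasedness for Covariance-Based Entropy Control in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

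\begin{document}
\maketitle

\begin{abstract}
KL-Cov slows entropy collapse in reinforcement learning (RL) for language models by applying a Kullback--Leibler penalty to a few selected tokens. The main theorem of Lei and Baehr \cite{lei2026} asserts that, when the penalty is annealed, the method reaches stationarity for the unregularized objective at rate $O(1/T)$. We prove this using only the smoothness inequality and the triangle inequality. The penalty gradient is at most a small multiple of the last few steps, so its total effect is absorbed by the gain in reward. The argument gives an explicit constant, applies to every token selection rule, and shows that a small constant penalty needs no annealing. One clause of the original statement must be corrected: no stationary point has finite logits unless the reward is degenerate, so stationarity has to be asserted for limiting policies. Further elementary arguments give the sharp rate $\Theta(1/T)$ for the unsquared gradient norm at the last iterate, and almost sure stationarity with sampled gradients.
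\end{abstract}

\section{Introduction}
\label{sec:intro}
Reinforcement learning (RL) with verifiable rewards is widely used to train language models to reason. A recurring obstacle is that the policy loses most of its entropy early and then stops improving. Cui et al.\ \cite{cui2025} traced this loss to a covariance between log-probabilities and logit updates. Their remedy, KL-Cov, pulls the tokens of largest covariance back toward the policy $\pi_{\old}$ that generated the current batch.

A regularizer may also change where training ends. The central claim of Lei and Baehr \cite[Theorem~VII.3]{lei2026} is that KL-Cov, unlike a fixed entropy bonus, leaves the stationary condition unchanged. They assume a bounded reward, an $L$-smooth objective $J$, a step size $\eta\le1/L$, and penalty coefficients $\beta_t\to0$. They conclude that the method converges to a stationary point of $J$ at rate $O(1/T)$, which their proof makes precise as
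\begin{align}
\min_{t\le T}\|\grad J(\theta_t)\|^2=O(1/T).
\label{eq:claim}
\end{align}
That proof regards the penalty as an external error of size $O(\beta_t)$. It invokes the differential-equation method of stochastic approximation and cited rate theorems, and it adds the condition $\beta_t=O(1/t)$.

None of this machinery is needed, because the penalty is small whenever the policy has recently moved little. Starting from that observation, the present paper:
\begin{enumerate}
\item Proves stationarity and \eqref{eq:claim} by a two-step argument (Theorem~\ref{thm:main}). The whole argument is Appendix~\ref{app:main}.
\item Treats the stricter readings of the claim: the unsquared gradient norm (Theorem~\ref{thm:sharp}), sampled gradients and arbitrary $\pi_{\old}$ (Theorem~\ref{thm:sampled}), and convergence to a single policy in the one-step model (Proposition~\ref{prop:policy}).
\item Identifies the readings that are false, among them convergence to a finite logit vector (Corollary~\ref{cor:nofinite} and Proposition~\ref{prop:limits}).
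\end{enumerate}
The first item is independent of the other two. No result of \cite{lei2026} is used.

\subsection*{Paper Organization}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:entropy} rederives the entropy formula that motivates KL-Cov. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:sharp} examines its stronger forms. Section~\ref{sec:discussion} compares the two proofs, and Section~\ref{sec:conclusion} closes the paper. Proofs are collected in the Appendix.

\section{Related Work}
\label{sec:related}

\subsection{Covariance-Based Entropy Control}
KL-Cov is due to Cui et al.\ \cite{cui2025}. The covariance formula for the entropy change \cite[Theorem~IV.1]{lei2026} is their Theorem~1, and they credit the underlying lemma to an earlier online note. Brief derivations of such formulas are known, for example \cite[Appendix~A.1]{wang2026}. The convergence theorem originates in \cite{lei2026}, which is the closest earlier work. We know of no other argument for it.

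\subsection{Gradient Methods with Errors}
Our first step is the standard descent lemma for biased gradients; see Ajalloeian and Stich \cite{ajalloeian2020}. As they point out, their bias condition does not cover errors that depend on past gradients. Absorbing such errors after summing over time is a classical device for asynchronous methods \cite{bertsekas1989} and for the heavy-ball method \cite{zavriev1993}. Our contribution is to notice that the KL-Cov penalty is an error of this type.

For sampled gradients we use an excursion argument in the manner of Bertsekas and Tsitsiklis \cite{bertsekas2000}. That a vanishing bias is harmless when the set of critical values is small is a principle of stochastic approximation \cite{benaim1999,tadic2017}. We prove the instance we need directly.

\subsection{Convergence of Softmax Policy Gradient}
Without a penalty, convergence in value was proved by Agarwal et al.\ \cite{agarwal2021}. Mei et al.\ \cite{mei2020} obtained upper and lower bounds of order $1/t$, and Liu et al.\ \cite{liu2024} extended them to all constant step sizes. Theorem~\ref{thm:sharp} uses the reciprocal recursion familiar from these works, together with the idea of non-uniform smoothness \cite{mei2021}. Bounding the gradient from above by the dispersion of the reward, as in Lemma~\ref{lem:spread}, follows Razin et al.\ \cite{razin2023}.

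\section{Preliminaries and Notation}
\label{sec:prelim}

\subsection{Reinforcement Learning Formulation}
A prompt $x$ is drawn from a distribution $\mathcal D$ with full support on a finite set. The policy generates a response $y$ of $\ell$ tokens from a vocabulary of size $n$; shorter responses are padded. The objective is $J(\theta)=\E[r(x,y)]$, and $R=\max r-\min r$. The reward is \emph{nondegenerate} if some prompt has two responses with different rewards. Otherwise $J$ is constant.

\subsection{Softmax Policy Parameterization}
A state $s\in\Scal$ is a prompt followed by fewer than $\ell$ tokens. As in \cite{lei2026}, the policy is tabular: $\theta=(z_{s,a})$ and $\pi_\theta(a|s)\propto e^{z_{s,a}}$. We view $\pi_\theta$ as a vector indexed by $(s,a)$, and $\|\cdot\|$ is the Euclidean norm.

At a state with action distribution $p$, the softmax Jacobian is the symmetric matrix $F(p)=\operatorname{diag}(p)-pp^\top$. Since $0\le u^\top F(p)u=\Var_p(u)\le\|u\|^2$, we have
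\begin{align}
\|\pi_\theta-\pi_{\theta'}\|\le\|\theta-\theta'\|.
\label{eq:lip}
\end{align}

\subsection{Policy Gradient and Advantage}
Let $d(s)$ be the probability of visiting $s$. Let $V(s)$ and $Q(s,a)$ be the expected rewards given $s$ and given $(s,a)$, and put $A=Q-V$. The score $\grad\log\pi_\theta(y|x)$ has the block $\mathbf 1_{y_h}-\pi_\theta(\cdot|s_h)$ at the $h$th visited state $s_h$ and vanishes at unvisited states. Its norm is therefore at most $G=\sqrt{2\ell}$. Conditioning on a visit to $s$ in $\grad J=\E[r\,\grad\log\pi_\theta(y|x)]$ gives
\begin{align}
\frac{\partial J}{\partial z_{s,a}}=d(s)\,\pi_\theta(a|s)\,A(s,a).
\label{eq:pg}
\end{align}

\begin{definition}[Stationary Policy]
\label{def:stationary}
The right side of \eqref{eq:pg} is a polynomial in the action probabilities, so it is defined for all policies, including those with zero entries. A policy is \emph{stationary} if this polynomial vanishes for every $(s,a)$.
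\end{definition}

\subsection{The KL-Cov Update}
Write $\pi_t=\pi_{\theta_t}$, $J_t=J(\theta_t)$ and $g_t=\grad J(\theta_t)$. The update analyzed in \cite{lei2026} is
\begin{align}
\theta_{t+1}=\theta_t+\eta(g_t+b_t),\quad b_t=-\beta_tM_t(\pi_t-\pi_t^{\old}).
\label{eq:update}
\end{align}
Here $\beta_t\ge0$, the vector $\pi_t-\pi_t^{\old}$ is the logit gradient of the state-wise penalties $\KL(\pi_t^{\old}\|\pi_\theta)$, and $M_t$ is the diagonal zero--one matrix marking the selected tokens. We allow every sequence $M_t$, so selection by covariance is a special case. Note that
\begin{align}
\|b_t\|\le\beta_t\|\pi_t-\pi_t^{\old}\|\le\beta_t\sqrt{2|\Scal|}.
\label{eq:crude}
\end{align}
The coordinate formulas of \cite{lei2026} omit the factor $d(s)$ in \eqref{eq:pg}, which equals one for a single prompt and $\ell=1$. Their convergence proof uses the true gradient $\grad J$, and so do we.

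\section{Entropy Dynamics}
\label{sec:entropy}
For completeness we first recover the formula behind the selection rule. It is not needed later. Let $\Hcal_s$ be the entropy of $\pi_\theta(\cdot|s)$.

\begin{theorem}[Covariance Formula \cite{cui2025}]
\label{thm:entropy}
If the logits at $s$ change by $\delta$ with $\|\delta\|_\infty\le1$, then, with an absolute implied constant,
\begin{align*}
\Delta\Hcal_s=-\cov_{\pi_\theta(\cdot|s)}(\log\pi_\theta,\delta)+O\bigl((1+\Hcal_s)\|\delta\|_\infty^2\bigr).
\end{align*}
In particular, the step $\delta=\eta\pi_\theta A$ gives
\begin{align*}
\Delta\Hcal_s=-\eta\cov_{\pi_\theta(\cdot|s)}(\log\pi_\theta,\pi_\theta A)+O(\eta^2).
\end{align*}
For a step along \eqref{eq:pg}, replace $\eta$ by $\eta d(s)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

\section{Convergence of Covariance-Based Control}
\label{sec:main}

\subsection{Formulation}
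\begin{assumption}[Smoothness and Step Size]
\label{ass:reg}
The gradient $\grad J$ is $L$-Lipschitz, and $0<\eta\le1/L$.
\end{assumption}

In KL-Cov, $\pi_{\old}$ is the policy that generated the batch, so it is a recent iterate.

\begin{definition}[Bounded Lag]
The \emph{lag} is bounded by $m\ge1$ if, for every $t$, we have $\pi_t^{\old}=\pi_k$ for some $k$ with $\max(0,t-m)\le k\le t$.
\end{definition}

This covers the previous iterate and any fixed number of updates per batch. Since \cite{lei2026} specifies no refresh rule, we also treat arbitrary policies $\pi_t^{\old}$.

\subsection{Main Result}
\begin{theorem}[Asymptotic Unbiasedness of KL-Cov]
\label{thm:main}
Let Assumption~\ref{ass:reg} hold, and suppose that either
\begin{enumerate}
\item[(a)] $\beta_t\to0$, however slowly, and the lag is bounded by $m$; or
\item[(b)] $\sum_t\beta_t^2<\infty$, and the policies $\pi_t^{\old}$ are arbitrary.
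\end{enumerate}
Then $\Gamma=\sum_{t\ge0}\|\grad J(\theta_t)\|^2$ is finite. Consequently $\grad J(\theta_t)\to0$, every limit point of $(\pi_t)$ is stationary, and
\begin{align}
\min_{0\le t<T}\|\grad J(\theta_t)\|^2\le\frac{\Gamma}{T}.
\label{eq:rate}
\end{align}
In case (a),
\begin{align}
\Gamma\le\frac{4R}{\eta}+18|\Scal|\sum_{t:\,3\eta m\beta_t>1}\beta_t^2.
\label{eq:gamma}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
\label{rem:const}
Case (b) contains the schedules $\beta_t=O(1/t)$ to which the rate argument of \cite{lei2026} is restricted. In case (a), annealing serves only to make the sum in \eqref{eq:gamma} finite. A constant coefficient $\beta\le1/(3\eta m)$ yields the same conclusions with $\Gamma\le4R/\eta$.
\end{remark}

\section{Stronger Forms and Their Limits}
\label{sec:sharp}

\subsection{Gradient Norm and Reward Spread}
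Let $y,y'$ be independent responses to the same random prompt $x$, and define the \emph{reward spread}
\begin{align*}
\Phi(\theta)=\E\,|r(x,y)-r(x,y')|.
\end{align*}
Let $\Ccal$ be the finite set of expected rewards of deterministic policies.

\begin{lemma}[Reward Spread]
\label{lem:spread}
For all $\theta$ and $\theta'$:
\begin{enumerate}
\item[(i)] $\|\grad J(\theta)\|/G\le\Phi(\theta)\le2\|\grad J(\theta)\|_1$;
\item[(ii)] $\Phi(\theta')\ge e^{-2G\|\theta'-\theta\|}\,\Phi(\theta)$;
\item[(iii)] $\dist(J(\theta),\Ccal)\le n^\ell\,\Phi(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

\begin{corollary}[No Finite Stationary Point]
\label{cor:nofinite}
If the reward is nondegenerate, then $\grad J(\theta)\ne0$ for every finite $\theta$.
\end{corollary}

\begin{proof}
Every response has positive probability, so $\Phi(\theta)>0$. Apply Lemma~\ref{lem:spread}(i).
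\end{proof}

The point $\theta^*$ in \cite[Theorem~VII.3]{lei2026} therefore cannot be a finite vector, whatever the algorithm. This is the reason for Definition~\ref{def:stationary}. The policies form a compact set, so their limit points exist.

\subsection{Last-Iterate Convergence}
The wording of \cite[Theorem~VII.3]{lei2026} attaches the rate to the gradient norm, whereas its proof concerns the square. The stronger reading is also true, even without the minimum over $t$.

\begin{theorem}[Sharp Rate]
\label{thm:sharp}
In case (a) of Theorem~\ref{thm:main}, with a nondegenerate reward,
\begin{align*}
\|\grad J(\theta_T)\|=\Theta(1/T).
\end{align*}
The implied constants may depend on the problem and on the run.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In the one-step model, where each response is a single action, the limit point is unique even if many responses share a reward.

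\begin{proposition}[Convergence of the Policy]
\label{prop:policy}
In case (a) of Theorem~\ref{thm:main} with $\ell=1$, the sequence $\pi_t$ converges to a stationary policy.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:policy}.
\end{proof}

\subsection{Sampled Gradients and Arbitrary Old Policies}
The theorem in \cite{lei2026} is stated for a fixed step size, but its proof passes to sampled gradients and decreasing steps. The next result covers both settings, with no condition on the lag or on the speed of annealing.

\begin{theorem}[Stationarity in General]
\label{thm:sampled}
Let Assumption~\ref{ass:reg} hold, let $\beta_t\to0$, and let the policies $\pi_t^{\old}$ be arbitrary. Then \eqref{eq:update} satisfies $\grad J(\theta_t)\to0$. The same holds almost surely for
\begin{align*}
\theta_{t+1}=\theta_t+\eta_t(\hat g_t+b_t),
\end{align*}
where the estimates $\hat g_t$ are uniformly bounded with conditional mean $g_t$ given the past, and the deterministic steps $\eta_t>0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
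\end{theorem}

\begin{proof}
See Appendix~\ref{app:sampled}.
\end{proof}

The rate \eqref{eq:claim} does not hold in this generality. Consider the \emph{two-token problem}: one prompt, $\ell=1$, rewards $(1,0)$, and $\theta_0=0$. With $u=z_1-z_2$ and $p=1/(1+e^{-u})$, we have $J=p$ and $\grad J=p(1-p)(1,-1)$.

\begin{proposition}[Limits of the Rate]
\label{prop:limits}
In the two-token problem with exact gradients, \eqref{eq:claim} fails in each of the following cases:
\begin{enumerate}
\item $\pi_t^{\old}=\pi_t$ and $\eta_t=\eta_0/(t+1)$.
\item $\pi_t^{\old}=\pi_0$, the step size is constant, $\beta_t=(t+1)^{-1/4}$, and one token is selected at each step.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

\section{Comparison and Discussion}
\label{sec:discussion}

\subsection{Comparison of the Proofs}
The argument in \cite{lei2026} combines a stochastic approximation theorem, the Lyapunov function $\frac12\|\grad J\|^2$, a cited rate for steps of order $1/t$, and a cited analysis of vanishing bias. Two of these steps do not hold as written. In the two-token problem, $\|\grad J\|$ increases along the gradient flow while $p<1/2$. Steps of order $1/t$ do not give \eqref{eq:claim}, by Proposition~\ref{prop:limits}. Appendix~\ref{app:main} replaces all four ingredients by one telescoping sum and the triangle inequality.

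\subsection{Comparison with Entropy Regularization}
Apply inequality \eqref{eq:ascent} below with $b_t=0$ to the objective $J+\alpha\Hcal$ and its own smoothness constant. It gives $\grad J+\alpha\grad\Hcal\to0$, the shifted stationary condition of \cite[Theorem~VII.2]{lei2026}. In the two-token problem this gradient is $(1-\alpha u)\grad J$, which vanishes only at the suboptimal point $u=1/\alpha$. An entropy bonus thus keeps acting on a policy at rest, while a penalty toward a recent iterate does not. This difference explains the unbiasedness of KL-Cov. Sparsity of the selection plays no role.

\subsection{Scope}
Our results concern the update \eqref{eq:update}. They do not cover Clip-Cov, or implementations that replace the KL term by an absolute log-ratio. For $\ell>1$ we prove that all limit policies are stationary, but not that there is only one. We do not address the separate variance and stability claims of \cite{lei2026}.

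\section{Conclusion}
\label{sec:conclusion}
The KL-Cov penalty is bounded by the recent motion of the policy, and that motion is paid for by the gain in a bounded reward. This yields asymptotic unbiasedness and the $O(1/T)$ rate in a few lines, for every selection rule. It also suggests a guideline for the model studied here: refresh $\pi_{\old}$ regularly and keep $3\eta m\beta\le1$, in which case annealing is unnecessary for stationarity. We leave open the uniqueness of the limit policy for responses of several tokens.

\appendices

\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}
\begin{proof}
Let $p$ and $q$ be the action distributions before and after the step. Then
\begin{align*}
q/p=e^\delta/\E_p[e^\delta]=1+\delta-\E_p[\delta]+O(\|\delta\|_\infty^2).
\end{align*}
Insert this into the identity
\begin{align*}
\Hcal(q)-\Hcal(p)=-\E_p[(q/p-1)\log p]-\KL(q\|p),
\end{align*}
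and use $\E_p|\log p|=\Hcal(p)$ and $0\le\KL(q\|p)\le\E_p[(q/p-1)^2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Put $v_t=g_t+b_t$, with $v_t=0$ for $t<0$. For a sequence of vectors $w$, write $\|w\|_T^2=\sum_{0\le t<T}\|w_t\|^2$.

\emph{Step 1: ascent.} By smoothness and $\eta L\le1$,
\begin{align}
J_{t+1}-J_t&\ge\eta\langle g_t,v_t\rangle-\tfrac{\eta}{2}\|v_t\|^2\notag\\
&=\tfrac{\eta}{2}\bigl(\|g_t\|^2-\|b_t\|^2\bigr).
\label{eq:ascent}
\end{align}
Summing over $t<T$ gives
\begin{align}
\|g\|_T^2\le2R/\eta+\|b\|_T^2.
\label{eq:sum}
\end{align}
In case (b) the right side is bounded by \eqref{eq:crude}, so $\Gamma<\infty$.

\emph{Step 2: absorption.} In case (a), \eqref{eq:lip} and \eqref{eq:crude} give
\begin{align}
\|b_t\|\le\eta\beta_t\bigl(\|v_{t-1}\|+\dots+\|v_{t-m}\|\bigr).
\label{eq:lag}
\end{align}
Let $K^2$ be the sum of $\|b_t\|^2$ over the finitely many $t$ with $3\eta m\beta_t>1$. Delaying $v$ does not increase $\|v\|_T$, so the triangle inequality yields
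\begin{align*}
\|b\|_T\le K+\tfrac13\|v\|_T\le K+\tfrac13\|g\|_T+\tfrac13\|b\|_T.
\end{align*}
Hence $\|b\|_T^2\le\frac14(3K+\|g\|_T)^2\le\frac12(9K^2+\|g\|_T^2)$. Now \eqref{eq:sum} gives $\|g\|_T^2\le4R/\eta+9K^2$ for every $T$, which implies \eqref{eq:gamma} by \eqref{eq:crude}.

In both cases $\Gamma<\infty$ gives \eqref{eq:rate} and $g_t\to0$. Limit points of $(\pi_t)$ are stationary because \eqref{eq:pg} is continuous in the policy.
\end{proof}

\section{Proof of Lemma~\ref{lem:spread}}
\label{app:spread}
\begin{proof}
(i) The score has mean zero given $x$, so
\begin{align*}
\grad J=\E\bigl[(r(x,y)-r(x,y'))\,\grad\log\pi_\theta(y|x)\bigr],
\end{align*}
and $\|\grad J\|\le G\Phi$. Along a response the advantages telescope to $\sum_hA(s_h,y_h)=r(x,y)-V(x)$. By \eqref{eq:pg},
\begin{align*}
\Phi\le2\E|r(x,y)-V(x)|\le2\E\sum_h|A(s_h,y_h)|=2\|\grad J\|_1.
\end{align*}

(ii) The spread is a fixed nonnegative combination of the products $\pi_\theta(y|x)\pi_\theta(y'|x)$. The logarithm of each product is $2G$-Lipschitz in $\theta$.

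(iii) For each $x$, a most probable response $y_x$ has probability at least $n^{-\ell}$. Keeping only $y'=y_x$ in $\Phi$ gives $\Phi\ge n^{-\ell}\,|J-\E[r(x,y_x)]|$, and $\E[r(x,y_x)]\in\Ccal$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
From here on, $c$, $C$ and $C'$ denote positive constants that are independent of $t$ and may change from line to line.

\begin{proof}
Put $\Phi_t=\Phi(\theta_t)>0$ and $\rho_t=\|b_t\|/\Phi_t$. The steps are bounded, so Lemma~\ref{lem:spread}(ii) gives $\Phi_k\le C\Phi_t$ for $|k-t|\le m$. Since $\|v_k\|\le(G+\rho_k)\Phi_k$, inequality \eqref{eq:lag} gives
\begin{align*}
\rho_t\le C\beta_t\Bigl(1+\max_{k<t}\rho_k\Bigr).
\end{align*}
Once $C\beta_t\le\frac12$, the right side is at most $\max(1,\max_{k<t}\rho_k)$. Thus $\rho_t$ is bounded, and the same inequality then shows that $\rho_t\to0$.

By Lemma~\ref{lem:spread}(ii), $\Phi_{t+1}\ge\Phi_t(1-C\Phi_t)$. By \eqref{eq:ascent} and Lemma~\ref{lem:spread}(i), $J_{t+1}-J_t\ge c\Phi_t^2$ for large $t$. For such $t$, therefore,
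\begin{align}
\Phi_t-\Phi_{t+1}\le C\Phi_t^2\le C'(J_{t+1}-J_t).
\label{eq:chain}
\end{align}
So $J_t$ eventually increases strictly to a limit $J_\infty$, and $\Phi_t\to0$. Put $\varepsilon_t=J_\infty-J_t$. Summing \eqref{eq:chain} from $t$ onward gives $\Phi_t\le C'\varepsilon_t$.

By Lemma~\ref{lem:spread}(iii), $J_\infty\in\Ccal$. As $\Ccal$ is finite, $J_\infty$ is eventually the point of $\Ccal$ nearest to $J_t$, so $\varepsilon_t\le n^\ell\Phi_t$. Then \eqref{eq:chain} gives
\begin{align*}
\varepsilon_t-\varepsilon_{t+1}\ge c\,\varepsilon_t^2\ge c\,\varepsilon_t\varepsilon_{t+1}.
\end{align*}
Hence $1/\varepsilon_t$ eventually grows by at least $c$ per step, and $\Phi_t\le C'\varepsilon_t=O(1/t)$. Conversely, \eqref{eq:chain} gives $1/\Phi_{t+1}-1/\Phi_t\le C\Phi_t/\Phi_{t+1}\le C'$, so $\Phi_t\ge c/t$ for large $t$. Lemma~\ref{lem:spread}(i) transfers both bounds to $\|g_t\|$.
\end{proof}

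\section{Proof of Proposition~\ref{prop:policy}}
\label{app:policy}
\begin{proof}
The logits of a prompt $x$ follow \eqref{eq:update} for the one-prompt problem with reward $\mathcal D(x)r(x,\cdot)$, which is again $L$-smooth. Since the selections are arbitrary, we may assume there is one prompt. If its reward is constant, induction gives $\theta_t=\theta_0$. Otherwise Appendix~\ref{app:sharp} shows that $\varepsilon_t=J_\infty-J_t>0$ for large $t$, and we consider only such $t$.

Write $g_t=\varepsilon_t\pi_t+h_t$, where $h_t(a)=\pi_t(a)(r(a)-J_\infty)$. If $r(a)\ne J_\infty$, then eventually $\pi_t(a)\le C\|g_t\|$ by \eqref{eq:pg}. Hence
\begin{align*}
\|F(\pi_t)h_t\|\le2\sum_a\pi_t(a)|h_t(a)|\le C\|g_t\|^2.
\end{align*}
The softmax map has bounded second derivatives, so Taylor's formula gives $\pi_{t+1}-\pi_t=f_t+e_t$, where
\begin{align*}
f_t(a)&=\eta\varepsilon_t\,\pi_t(a)\bigl(\pi_t(a)-\|\pi_t\|^2\bigr),\\
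\|e_t\|&\le C\bigl(\|g_t\|^2+\|b_t\|\bigr).
\end{align*}
The entries of $f_t$ sum to zero, and the largest occurs at a most probable token $a_t$. With $\mu_t=\max_a\pi_t(a)$, it follows that
\begin{align*}
\|f_t\|\le2nf_t(a_t)\le2n\bigl(\mu_{t+1}-\mu_t+\|e_t\|\bigr).
\end{align*}
By \eqref{eq:crude}, the increments $D_t=\|\pi_{t+1}-\pi_t\|$ thus satisfy
\begin{align*}
D_t\le2n(\mu_{t+1}-\mu_t)+C\|g_t\|^2+C\beta_t\sum_{j=1}^mD_{t-j}.
\end{align*}
Sum over $t_0\le t<T$, with $t_0$ so large that $Cm\beta_t\le\frac12$ for $t\ge t_0$. The first two terms contribute at most $2n+C\Gamma$. The last contributes at most a constant plus half of the left side. So $\sum_tD_t<\infty$ and $\pi_t$ converges. The limit is stationary by Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sampled}}
\label{app:sampled}
\begin{proof}
By \eqref{eq:crude}, $b_t\to0$. In the exact case put $\eta_t=\eta$ and $w_t=0$. In the sampled case put
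\begin{align*}
w_t=\eta_t\langle g_t,\hat g_t-g_t\rangle-\tfrac L2\eta_t^2\|\hat g_t+b_t\|^2.
\end{align*}
The first terms are the increments of a martingale bounded in mean square, and the second terms are summable. So $\sum_tw_t$ converges almost surely. Fix such an outcome, and set $U_t=J_t+\sum_{k\ge t}w_k=J_t+o(1)$. Then
\begin{align}
U_{t+1}-U_t\ge\tfrac{\eta_t}{2}\bigl(\|g_t\|^2-\|b_t\|^2\bigr).
\label{eq:U}
\end{align}
In the exact case this is \eqref{eq:ascent}. In the sampled case it follows from smoothness and $2\langle g,g+b\rangle\ge\|g\|^2-\|b\|^2$.

Suppose that the bounded sequence $U_t$ does not converge. Choose $\lambda\notin\Ccal$ strictly between its lower and upper limits. Then $U_{t+1}<\lambda\le U_t$ for infinitely many $t$. Along these indices, \eqref{eq:U} gives $\|g_t\|<\|b_t\|\to0$ and $0\le U_t-\lambda\le\eta_t\|b_t\|^2/2\to0$. Parts (i) and (iii) of Lemma~\ref{lem:spread} then force $\lambda\in\Ccal$, a contradiction. So $U_t$ converges. In the exact case, \eqref{eq:U} now gives $g_t\to0$.

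In the sampled case, $\|g_{k+1}-g_k\|\le B\eta_k$ for a constant $B>0$. Suppose that $\|g_t\|\ge2\epsilon>0$ for infinitely many $t$. For such a $t$, let $t'$ be the first index with $B\sum_{t\le k<t'}\eta_k>\epsilon$. Then $\|g_k\|\ge\epsilon$ for $t\le k<t'$. If $t$ is large, also $\|b_k\|^2\le\epsilon^2/2$, and \eqref{eq:U} gives $U_{t'}-U_t\ge\epsilon^3/(4B)$. This contradicts the convergence of $U_t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}
\begin{proof}
We use $\frac14e^{-|u|}\le p(1-p)\le e^{-|u|}$.

\emph{Case 1.} Here $b_t=0$, so $0\le u_t\le u_{t+1}\le u_t+2\eta_te^{-u_t}$. Hence $e^{u_{t+1}}\le e^{u_t}+C\eta_t$, which gives $\|g_t\|\ge c/\log(t+2)$.

\emph{Case 2.} Whichever token is selected,
\begin{align*}
u_{t+1}-u_t=\eta\bigl(2p_t(1-p_t)-\beta_t(p_t-\tfrac12)\bigr).
\end{align*}
This increment has absolute value at most $\eta$. It is positive if $u_t\le0$. It is nonpositive if $u_t\ge\log(8/\beta_t)$, because then $p_t(1-p_t)\le\beta_t/8$ and $p_t\ge\frac34$. Since $\beta_t$ decreases, induction gives $-\eta\le u_t\le\eta+\log(8/\beta_t)$. Thus $\|g_t\|^2\ge c\beta_t^2=c(t+1)^{-1/2}$.
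\end{proof}

\end{document}
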